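\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[hidelinks]{hyperref}
\usepackage{parskip}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Adm}{\mathcal{A}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}(\mathbb{T}^d)}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\ind}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumptions}{Assumptions}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
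\numberwithin{equation}{section}

\title{The Price of Forgetting the Past near a Stable Optimum\\ in Discounted McKean-Vlasov Control on the Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In discounted McKean-Vlasov control with regular data, the controls may ignore the Brownian motion before the initial time at no cost, provided that the initial state does not depend on it. We ask how much is lost when the state does depend on the forgotten past. We work on the torus, with regular drift and elliptic diffusion coefficients depending on the state, its law and the control. We assume that the optimum is nondegenerate and is attained by a regular, non-constant feedback which stabilizes a steady state. We also assume that the tangent flow at this state, with control and law frozen, is irreducible; this is automatic in dimension one. Let \(g\) be the moment Lyapunov function of this flow and \(\beta\) the discount rate. Up to constant factors, forgetting the noise on a short interval of length \(h\) costs \(h\) if \(\beta>g(2)\), \(h\log(1/h)\) if \(\beta=g(2)\), and \(h^{\kappa/2}\) if \(\beta<g(2)\), where \(g(\kappa)=\beta\). This follows from upper and lower bounds for general initial conditions, which match when the uncertainty is small. We verify the assumptions on the optimum for three classes of models, and we show that every exponent \(\kappa/2\in(0,1)\) occurs with smooth data.
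\end{abstract}

\section{Introduction}

This paper concerns the value of past information in the infinite horizon control of a McKean-Vlasov equation
\begin{equation}\label{state}
dX_s=b(X_s,\Prob_{X_s},\alpha_s)\,ds+\sigma(X_s,\Prob_{X_s},\alpha_s)\,dB_s,\quad s\ge t,\qquad X_t=\xi,
\end{equation}
where the agent maximizes the discounted gain
\begin{equation}\label{gain}
J(t,\xi,\alpha)=\E\bigg[\int_t^{+\infty}e^{-\beta(s-t)}f(X_s,\Prob_{X_s},\alpha_s)\,ds\bigg].
\end{equation}
Rud\`a \cite{Ruda} compares two values for this problem. For \(V(t,\xi)\), the controls may use an initial \(\sigma\)-algebra \(\GG\) and the whole past of \(B\). For \(V_t(t,\xi)\), they may use only \(\GG\) and the increments of \(B\) after \(t\). The main step in her proof of time invariance is that, under a continuity assumption on \(f\), the two values agree when \(\xi\) is \(\GG\)-measurable.

Both values are also defined when \(\xi\) depends on the Brownian path before \(t\). This case arises as soon as the problem is restarted from its own trajectory, as in the Dynamic Programming Principle. An agent who forgets the past then loses track of the state, although all subsequent noise is observed. We call
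\[
\Pi(t,\xi):=V(t,\xi)-V_t(t,\xi)\ge0
\]
the \emph{price of forgetting}, and we ask for its size. An uncertainty \(\epsilon\) in the state causes an error of order \(\epsilon\) in the action, so near a smooth optimum one expects a price of order \(\epsilon^2\). On an infinite horizon, however, the error has unlimited time to grow, and its growth competes with the discount.

The dependence of mean-field values on the available information has mostly been studied through exact identities. Law invariance is proved in \cite{Cosso}, and it has been extended to partial observation in \cite{FPR} and to controlled information in \cite{GuZhang}. For partially observed problems in discrete time, Kara and Y\"uksel \cite{KaraYuksel} study continuity with respect to the prior, and \cite{DKY} bounds from above the loss caused by perturbing the model or the observation channel. Expansion of the dynamics is known to limit control under information constraints: in \cite{GKY}, volume growth gives a lower bound on the channel capacity needed for ergodicity. In deterministic control, the ratio between the discount rate and the Lipschitz constant of the dynamics gives a classical H\"older estimate for the value \cite[Chapter III]{BCD}. None of these results identifies the order of \(\Pi\).

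Our tools come from random dynamical systems. Moment Lyapunov exponents of linear stochastic equations are studied in \cite{Arnold}. Power laws determined by a level of such an exponent go back to Kesten \cite{Kesten}, and the associated homogeneous eigenfunctions are analysed in \cite{GLP} for products of random matrices. The closest work in technique is that of Baxendale and Stroock \cite{BS} on the two-point motion of an uncontrolled stochastic flow. From it we borrow the use of such eigenfunctions, corrected by terms of higher degree, as Lyapunov functions near the diagonal.

\textbf{Our contribution:} We determine the order of \(\Pi\) for small uncertainty on the torus \(\T^d\), without requiring \(\beta\) to be large. We assume regular elliptic coefficients and a nondegenerate optimum, attained by a regular, non-constant feedback that stabilizes a steady state. In dimension \(d\ge2\) we also need an irreducibility condition. Differentiate the optimal dynamics at the steady state with respect to the initial point, \emph{keeping the control and the law frozen}, and let \(g(p)\) be the exponential growth rate of the \(p\)-th moment of this derivative. Theorem \ref{main} shows that an uncertainty of size \(\epsilon\) has a price of order
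\[
\epsilon^2\ \text{ if }\beta>g(2),\qquad \epsilon^2\log(1/\epsilon)\ \text{ if }\beta=g(2),\qquad \epsilon^{\kappa}\ \text{ if }\beta=g(\kappa)<g(2).
\]
The expected quadratic law thus fails at a precise threshold. Below it, the exponent can be arbitrarily small, even when the data are smooth and \(V\) is constant. To our knowledge, this transition has not been identified before.

Two difficulties are absent from the uncontrolled theory. The lower bound must cover every control, including those that give up gain in order to contract the uncertainty. Moreover, the agents' errors move the law of the population, which changes the rate at which the errors grow. We handle the first by a one-step inequality valid for arbitrary controls. We handle the second by stopping at a deterministic time defined by the accumulated loss itself.

Section \ref{secmodel} gives the setting and the results. Section \ref{seclyap} constructs the Lyapunov functions, and Section \ref{secproof} proves the two bounds. Section \ref{secex} checks the assumptions on examples. Two technical proofs are collected in Appendix \ref{app}.

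\section{The control problem and the main result}\label{secmodel}

\subsection{Notation and probabilistic setting}

We write \(\dist\) for the distance on \(\T^d=\R^d/\mathbb Z^d\) and endow \(\PP\) with the Wasserstein distance \(W_1\). Functions on \(\T^d\) are identified with periodic functions on \(\R^d\). The letters \(c,C\) denote positive constants that may change from line to line, and \(F\asymp G\) means \(cG\le F\le CG\).

The probabilistic setting is that of \cite{Ruda}. A complete probability space carries an \(m\)-dimensional Brownian motion \(B\) and an independent uniform random variable \(U\). Put \(\GG=\sigma(U)\), and let \((\FF_s)\) be the completed filtration generated by \(U\) and \(B\). The action set \(A\) is a compact subset of a Euclidean space, and \(\Adm\) is the set of \(A\)-valued \((\FF_s)\)-predictable processes. The class \(\Adm_t\) consists of the controls on \([t,+\infty)\) that are predictable for the completed filtration generated by \(U\) and \(B^{(t)}=(B_s-B_t)_{s\ge t}\).

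An \(\FF_t\)-measurable initial condition in \(\T^d\) can be written as \(\xi=\Xi(U,B_{[0,t]})\) with \(\Xi\) Borel. On an extension of the space, let \(B'\) be a Brownian motion independent of \((U,B)\), and set
\begin{equation}\label{defR}
\xi':=\Xi(U,B'_{[0,t]}),\qquad R:=\dist(\xi,\xi').
\end{equation}
Thus \(R\) is the distance by which the initial state moves when the forgotten past is resampled. It vanishes almost surely exactly when \(\xi\) is \(\GG\)-measurable up to null sets.

\subsection{Dynamics, gain and assumptions}

The coefficients \(b,\sigma,f\) are defined on \(\T^d\times\PP\times A\), with values in \(\R^d\), \(\R^{d\times m}\) and \(\R\). The discount rate \(\beta>0\) is fixed.

\begin{assumptions}[\(\boldsymbol{H_{b,\sigma,f}}\)]\leavevmode
\begin{itemize}
\item[(H1)] \(b,\sigma,\nabla_xb,\nabla_x\sigma\) are Lipschitz in \((x,\mu,a)\).
\item[(H2)] \(\sigma\sigma^T\) is everywhere positive definite.
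\item[(H3)] \(f\) is bounded and Borel.
\end{itemize}
\end{assumptions}

Equation \eqref{state} is then well posed, and we define
\[
V(t,\xi)=\sup_{\alpha\in\Adm}J(t,\xi,\alpha),\qquad V_t(t,\xi)=\sup_{\alpha\in\Adm_t}J(t,\xi,\alpha).
\]
The next assumptions concern only the fully informed problem started from \((t,\xi)\).

\begin{assumptions}[\(\boldsymbol{H_{opt}}\)]
There are a feedback \(\hat a:\T^d\times\PP\to A\), with \(\hat a\) and \(\nabla_x\hat a\) Lipschitz, a measure \(\bar\mu\in\PP\), and constants \(L,\lambda>0\) with the following properties. For \(\alpha\in\Adm\), with state process \(X\), put
\[
\En_s(\alpha):=\E\int_t^se^{-\beta(r-t)}|\alpha_r-\hat a(X_r,\Prob_{X_r})|^2\,dr,\qquad s\in[t,+\infty].
\]
Then, for every \(\alpha\in\Adm\) and every finite \(s\ge t\):
\begin{itemize}
\item[(H4)] \(L^{-1}\En_\infty(\alpha)\le V(t,\xi)-J(t,\xi,\alpha)\le L\,\En_\infty(\alpha)\);
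\item[(H5)] \(W_1(\Prob_{X_s},\bar\mu)\le Le^{-\lambda(s-t)}+Le^{\beta(s-t)/2}\En_s(\alpha)^{1/2}\).
\end{itemize}
\end{assumptions}

\begin{remark}
Condition (H4) says that \(\hat a\) is optimal and that deviations from it have a quadratic cost. Condition (H5) is a robust form of the exponential turnpike property, which is studied for mean-field games in \cite{CP}. Section \ref{secex} verifies both conditions for three classes of models.\qed
\end{remark}

\subsection{The frozen tangent flow}

Let \(\sigma_1,\dots,\sigma_m\) be the columns of \(\sigma\), and put \(\sigma_0=b\) and \(B^0_s=s\). Define
\[
\bar a(x)=\hat a(x,\bar\mu),\qquad \bar\sigma_k(x)=\sigma_k(x,\bar\mu,\bar a(x)),\qquad M_k(x)=(\nabla_x\sigma_k)(x,\bar\mu,\bar a(x)).
\]
The feedback is \emph{not} differentiated in \(M_k\), because an agent cannot react to an unobserved displacement. Under \(\Prob_x\), let
\begin{equation}\label{tangent}
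d\bar X_s=\sum_{k=0}^m\bar\sigma_k(\bar X_s)\,dB^k_s,\qquad dY_s=\sum_{k=0}^mM_k(\bar X_s)Y_s\,dB^k_s,\qquad \bar X_0=x,\quad Y_0=I.
\end{equation}
The matrices \(Y_s\) are invertible. Their \emph{moment Lyapunov function} is
\[
g(p):=\lim_{s\to+\infty}\frac1s\log\sup_x\E_x\|Y_s\|^p,\qquad p\ge0.
\]
The limit exists by submultiplicativity. The function \(g\) is finite and convex, and \(g(0)=0\). Set
\[
\kappa:=\sup\{p\ge0:g(p)<\beta\}\in(0,+\infty].
\]
By convexity, \(g<\beta\) on \([0,\kappa)\). If \(\kappa\) is finite, then \(g(\kappa)=\beta\) and \(g>\beta\) on \((\kappa,+\infty)\). Define \(\omega(0)=0\) and, for \(r>0\),
\begin{equation}\label{omega}
\omega(r):=\begin{cases}
r^2&\text{if }\kappa>2,\text{ i.e. }\beta>g(2),\\
r^2\log(e+1/r)&\text{if }\kappa=2,\text{ i.e. }\beta=g(2),\\
r^\kappa&\text{if }\kappa<2,\text{ i.e. }\beta<g(2).
\end{cases}
\end{equation}
This function is increasing, and \(\omega(Kr)\le K^2\omega(r)\) for \(K\ge1\).

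A field \((E_x)_{x\in\T^d}\) of linear subspaces of \(\R^d\) is called \emph{invariant} if \(Y_sv\in E_{\bar X_s}\) holds \(\Prob_x\)-a.s.\ for all \(x\), \(v\in E_x\) and \(s\ge0\). It is called \emph{trivial} if it is identically \(\{0\}\) or identically \(\R^d\).

\begin{assumptions}[\(\boldsymbol{H_{irr}}\)]\leavevmode
\begin{itemize}
\item[(H6)] \(\bar a\) is not constant.
\item[(H7)] Every continuous invariant field is trivial.
\end{itemize}
\end{assumptions}

\begin{remark}
Condition (H7) always holds if \(d=1\). If \(\sigma\) does not depend on \(x\), it says that the matrices \(M_0(x)\) have no common proper nonzero invariant subspace. Indeed, in that case \(\|Y_s-I\|\le Cs\) for \(s\le1\), while \(\bar X_s\) has full support for every \(s>0\). A continuous invariant field must then be constant, and it remains to differentiate at \(s=0\).\qed
\end{remark}

\subsection{Statement of the results}

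\begin{theorem}[Price of forgetting]\label{main}
Assume \((H_{b,\sigma,f})\), \((H_{opt})\) at \((t,\xi)\), and \((H_{irr})\). Then, with \(R\) as in \eqref{defR},
\begin{equation}\label{mainest}
c\,\E\big[\omega(R)\ind_{\{R\le r_*\}}\big]\le V(t,\xi)-V_t(t,\xi)\le C\,\E[\omega(R)].
\end{equation}
The constants \(c,C,r_*>0\) depend only on \(b,\sigma,A,\beta,\hat a,\bar\mu,L,\lambda\).
\end{theorem}

The first consequence concerns an agent who behaves optimally until time \(h\) and then forgets the noise observed so far.

\begin{corollary}\label{corshort}
Suppose that the assumptions of Theorem \ref{main} hold at \((0,\xi_0)\), with \(\xi_0\) \(\GG\)-measurable. Let \(X^*\) be the state process under the feedback \(\hat a\). As \(h\to0^+\),
\[
V(h,X^*_h)-V_h(h,X^*_h)\asymp\begin{cases}
h&\text{if }\beta>g(2),\\
h\log(1/h)&\text{if }\beta=g(2),\\
h^{\kappa/2}&\text{if }\beta<g(2).
\end{cases}
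\]
\end{corollary}

The second concerns an agent who retains one of \(k\) possible messages about the state.

\begin{corollary}\label{corbits}
Let \(t>0\), and let \(\mu\in\PP\) have a bounded density. Suppose that the assumptions of Theorem \ref{main} hold, with the same \(\hat a,\bar\mu,L,\lambda\), for all \(\FF_t\)-measurable \(\xi\) of law \(\mu\). Let \(\Pi_k\) be the infimum of \(\Pi(t,\xi)\) over those \(\xi\) whose conditional law given \(\GG\) takes at most \(k\) values. Then \(\Pi_k\asymp\omega(k^{-1/d})\).
\end{corollary}

\section{Lyapunov functions for the tangent flow}\label{seclyap}

In this section and the next, the assumptions of Theorem \ref{main} are in force. We write
\[
P_s\phi(x,v)=\E_x[\phi(\bar X_s,Y_sv)].
\]
We shall often use the following standard bound. If \(dZ=\sum_k\tilde M_kZ\,dB^k\) with bounded predictable matrices \(\tilde M_k\), in a filtration \((\HH_s)\), then on \(\{Z_r\ne0\}\)
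\begin{equation}\label{moments}
\E\Big[\sup_{r\le s\le r+T}|Z_s|^p\,\Big|\,\HH_r\Big]\le C_{p,T}|Z_r|^p\qquad\text{for every }p\in\R.
\end{equation}

\begin{lemma}\label{lemfield}
An invariant field whose graph is closed in \(\T^d\times\R^d\) is trivial.
\end{lemma}

\begin{proof}
Start \eqref{tangent} at a point where \(\dim E_x\) is maximal. Since \(Y_1\) is invertible and \(\bar X_1\) has full support, the maximal dimension is attained on a dense set. Closedness makes the dimension upper semicontinuous, so it is constant. A closed field of constant dimension is continuous, and (H7) applies.
\end{proof}

\begin{proposition}\label{propeigen}
For every \(p\in(0,2]\) there is a function \(\phi_p\) on \(\T^d\times\R^d\), homogeneous of degree \(p\) in \(v\), such that
\[
\phi_p(x,v)\asymp|v|^p,\qquad P_s\phi_p=e^{g(p)s}\phi_p\quad\text{for all }s\ge0.
\]
On \(\T^d\times\{|v|\le1\}\), it is H\"older continuous with exponent \((p\wedge1)/2\).
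\end{proposition}

The proof is in Appendix \ref{app}. The next lemma says that every infinitesimal displacement eventually affects the optimal action.

\begin{lemma}\label{lemobs}
For all sufficiently large \(T\) there is \(c>0\) such that, for all \((x,v)\),
\[
O_T(x,v):=\E_x\int_0^T|\nabla\bar a(\bar X_s)Y_sv|^2\,ds\ge c|v|^2.
\]
\end{lemma}

\begin{proof}
The functions \(O_T\) are continuous, increase with \(T\), and are nonnegative quadratic forms in \(v\). Their common zero set is therefore a closed field of subspaces \((E_x)\). It is invariant because \(O_{T+s}\ge P_sO_T\). Moreover \(E_x\subset\ker\nabla\bar a(x)\), so (H6) and Lemma \ref{lemfield} give \(E_x=\{0\}\) for all \(x\). The increasing open sets \(\{O_T>0\}\) thus cover the compact set \(\T^d\times\{|v|=1\}\), and one of them contains it.
\end{proof}

Put \(\gamma=(\kappa\wedge1)/2\) and \(\theta=\gamma/4\). If \(\kappa\ge2\), let \(q=2\). If \(\kappa<2\), fix \(q\) with
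\[
\kappa<q<\min\{2,\ \kappa+2\theta,\ \kappa/(1-\theta)\}.
\]
In all cases,
\begin{equation}\label{smallo}
\omega(r)r^{2\theta}+\omega(r)^{1/(1-\theta)}=o(r^q)\qquad\text{as }r\to0^+.
\end{equation}
Define \(\Psi^\pm(x,0)=0\) and, for \(v\ne0\),
\[
\Psi^\pm(x,v):=\begin{cases}
\phi_2(x,v)&\text{if }\kappa>2,\\
-\phi_2(x,v)\log|v|&\text{if }\kappa=2,\\
\phi_\kappa(x,v)\mp\phi_q(x,v)&\text{if }\kappa<2.
\end{cases}
\]

\begin{lemma}\label{lemPsi}
For all sufficiently large \(T\), the following statements hold.
\begin{itemize}
\item[(i)] \(\Psi^\pm(x,v)\asymp\omega(|v|)\) for small \(|v|\), uniformly in \(x\).
\item[(ii)] On \(\T^d\times\R^d\),
\[
e^{-\beta T}P_T\Psi^+\le\Psi^+-c|v|^q,\qquad e^{-\beta T}P_T\Psi^-\ge\Psi^-+c|v|^q-C|v|^2.
\]
\item[(iii)] For \(r\in(0,1]\), \(x,y\in\T^d\) and \(v,w\in\R^d\),
\[
|\Psi^\pm(x,rv)-\Psi^\pm(y,rw)|\le C\omega(r)(1+|v|+|w|)^3\big(\dist(x,y)+|v-w|\big)^\gamma.
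\]
\end{itemize}
\end{lemma}

\begin{proof}
Statement (i) follows from Proposition \ref{propeigen}. So does (ii) when \(\kappa\ne2\): use \(g(2)<\beta\) if \(\kappa>2\), and \(g(\kappa)=\beta<g(q)\) if \(\kappa<2\).

Suppose that \(\kappa=2\), and write \(\Psi=\Psi^\pm\). For \(v\ne0\), let \(\mathbb Q\) be the probability with density \(e^{-\beta T}\phi_2(\bar X_T,Y_Tv)/\phi_2(x,v)\) with respect to \(\Prob_x\). With \(G=|Y_Tv|/|v|\), we have
\[
e^{-\beta T}P_T\Psi(x,v)=\Psi(x,v)-\phi_2(x,v)\,\E^{\mathbb Q}[\log G].
\]
By \eqref{moments}, \(\E^{\mathbb Q}[\log G]\le C_T\). Proposition \ref{propeigen} gives \(\E_x[G^2]\le Ce^{\beta T}\), with \(C\) independent of \(T\). Hence
\[
\E^{\mathbb Q}[G^{-1}]\le Ce^{-\beta T}\E_x[G]\le Ce^{-\beta T/2}.
\]
By Jensen's inequality, \(\E^{\mathbb Q}[\log G]\ge\beta T/2-C\ge1\) for large \(T\). This proves (ii).

For (iii), put \(\Lambda=1+|v|+|w|\). If \(\kappa\ne2\), apply the H\"older bound of Proposition \ref{propeigen} to \(v/\Lambda\) and \(w/\Lambda\), and use homogeneity. If \(\kappa=2\), the function \(\Psi(x,v)=-|v|^2\log|v|\,\phi_2(x,v/|v|)\) is \(\frac12\)-H\"older for \(|v|\le1\). We conclude from the identity
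\[
\Psi(x,rv)=(r\Lambda)^2\big[\Psi(x,v/\Lambda)-\log(r\Lambda)\,\phi_2(x,v/\Lambda)\big]
\]
and the bound \((r\Lambda)^2(1+|\log(r\Lambda)|)\le C\omega(r)\Lambda^3\).
\end{proof}

We now fix \(T\ge1\) for which Lemmas \ref{lemobs} and \ref{lemPsi} both hold.

\section{The price of forgetting}\label{secproof}

Until the end of the proof of Theorem \ref{main}, we relabel time so that \(t=0\). The information available at the initial time is unchanged.

\subsection{Two states under the same control}

Consider two \(\R^d\)-valued solutions \(X,X'\) of
\begin{equation}\label{pair}
dX_s=\sum_{k=0}^m\sigma_k(X_s,\mu_s,\alpha_s)\,dB^k_s
\end{equation}
in a filtration \((\HH_s)\). They share the noise, the control \(\alpha\) and a deterministic continuous flow \((\mu_s)\), but they may have different initial values. Put
\[
Z=X'-X,\qquad \eta_s=\alpha_s-\hat a(X_s,\mu_s),\qquad \eta'_s=\alpha_s-\hat a(X'_s,\mu_s).
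\]
Let \(I_n=[nT,(n+1)T]\), write \(\E_n\) for conditional expectation given \(\HH_{nT}\), and define
\[
r_n=|Z_{nT}|,\qquad \rho_n=\sup_{s\in I_n}W_1(\mu_s,\bar\mu),\qquad H_n=\E_n\int_{I_n}|\eta_s|^2ds,\qquad H'_n=\E_n\int_{I_n}|\eta'_s|^2ds.
\]
For a threshold \(\delta\in(0,1)\), small enough for Lemma \ref{lemPsi}(i) to apply when \(|v|\le\delta\), set
\[
\Psi^\pm_n=\Psi^\pm(X_{nT},Z_{nT})\ \text{ if }r_n\le\delta,\qquad \Psi^+_n=1\text{ and }\Psi^-_n=0\ \text{ if }r_n>\delta.
\]
These variables are nonnegative and uniformly bounded.

\begin{lemma}[One-step estimates]\label{lemstep}
One can choose \(\delta\), independently of the pair and of \(n\), so that on \(\{r_n\le\delta\}\)
\begin{equation}\label{step1}
\big|\E_n[\Psi^\pm_{n+1}]-P_T\Psi^\pm(X_{nT},Z_{nT})\big|\le C\omega(r_n)\big(r_n^{2\theta}+\rho_n^{2\theta}+H_n^\theta\big).
\end{equation}
If in addition \(\rho_n\le\delta\), then on the same event
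\begin{equation}\label{step2}
r_n^2\le C(H_n+H'_n).
\end{equation}
\end{lemma}

\begin{proof}
We may assume that \(0<r:=r_n\le1\). The quantity \(\Delta=r^2+\rho_n^2+H_n\) is bounded by a constant. On \(I_n\), let \((\bar X,\bar Z)\) solve the two equations in \eqref{tangent}, driven by the same noise and started from \((X_{nT},Z_{nT})\). Since
\[
|\sigma_k(X_s,\mu_s,\alpha_s)-\bar\sigma_k(\bar X_s)|\le C\big(|X_s-\bar X_s|+\rho_n+|\eta_s|\big),
\]
Gronwall's lemma gives
\begin{equation}\label{errX}
\E_n\sup_{I_n}|X-\bar X|^2\le C\Delta.
\end{equation}
The difference satisfies \(dZ=\sum_k\tilde M_kZ\,dB^k\), where
\[
\tilde M_k(s)=\int_0^1\nabla_x\sigma_k(X_s+uZ_s,\mu_s,\alpha_s)\,du.
\]
By (H1), we have \(\|\tilde M_k(s)-M_k(\bar X_s)\|\le Ce_s\), with
\[
e_s:=1\wedge\big(|Z_s|+|X_s-\bar X_s|+\rho_n+|\eta_s|\big).
\]
Estimates \eqref{moments} and \eqref{errX} yield \(\E_n\int_{I_n}e_s^4\,ds\le\E_n\int_{I_n}e_s^2\,ds\le C\Delta\). By Gronwall's lemma, the Cauchy-Schwarz inequality and \eqref{moments},
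\begin{equation}\label{errZ}
\E_n\sup_{I_n}|Z-\bar Z|^2\le C\,\E_n\int_{I_n}e_s^2|Z_s|^2\,ds\le Cr^2\Delta^{1/2}.
\end{equation}

We first prove \eqref{step2}. Since \(\eta_s-\eta'_s=\hat a(X'_s,\mu_s)-\hat a(X_s,\mu_s)\) and \(\nabla_x\hat a\) is Lipschitz,
\[
|\eta_s-\eta'_s-\nabla\bar a(\bar X_s)\bar Z_s|\le C\big(e_s|Z_s|+|Z_s-\bar Z_s|\big).
\]
Lemma \ref{lemobs} and \eqref{errZ} therefore give
\[
2(H_n+H'_n)\ge\E_n\int_{I_n}|\eta_s-\eta'_s|^2ds\ge r^2\big(c-C\Delta^{1/2}\big),
\]
with constants independent of \(\delta\). Fix \(\delta\) so small that the last bracket is at least \(c/2\) whenever \(\Delta\le3\delta^2\). This proves \eqref{step2} if \(H_n\le\delta^2\). Otherwise \(r^2\le\delta^2<H_n\), and there is nothing to prove.

For \eqref{step1}, evaluate all processes at time \((n+1)T\). We have \(\E_n[\Psi^\pm(\bar X,\bar Z)]=P_T\Psi^\pm(X_{nT},Z_{nT})\). Apply Lemma \ref{lemPsi}(iii) with \(v=Z/r\) and \(w=\bar Z/r\). The Cauchy-Schwarz and Jensen inequalities, together with \eqref{moments}, \eqref{errX} and \eqref{errZ}, give
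\[
\E_n|\Psi^\pm(X,Z)-\Psi^\pm(\bar X,\bar Z)|\le C\omega(r)\Big(\E_n\big[|X-\bar X|^2+|v-w|^2\big]\Big)^{\gamma/2}\le C\omega(r)\Delta^\theta.
\]
Finally, \(\Psi^\pm_{n+1}\) differs from \(\Psi^\pm(X,Z)\) only when \(|Z|>\delta\), and then by at most \(C|Z|^3\). This contributes at most \(Cr^3\le C\omega(r)r^{2\theta}\).
\end{proof}

\subsection{A horizon determined by the loss}

The law of the state need not stay close to \(\bar\mu\) forever. We show that it stays close for as long as it matters. Let \(\alpha\in\Adm\), let \(\mu_s\) be the law of its state process, and write \(\En_s=\En_s(\alpha)\).

If \(\En_\infty>0\), continuity and monotonicity give a unique \(S\in(0,+\infty)\) with
\begin{equation}\label{defS}
\En_S=e^{-\beta S}.
\end{equation}
Since \(A\) is bounded, \(\En_\infty-\En_S\le Ce^{-\beta S}\). Consequently,
\begin{equation}\label{tail}
e^{-\beta S}=\En_S\le\En_\infty\le C\En_S.
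\end{equation}
By (H5) and \eqref{defS},
\begin{equation}\label{lawclose}
W_1(\mu_s,\bar\mu)\le Le^{-\lambda s}+Le^{-\beta(S-s)/2},\qquad 0\le s\le S.
\end{equation}
If \(\En_\infty=0\), then \eqref{lawclose} holds for every finite \(S\). In either case, with \(N=\lfloor S/T\rfloor\),
\begin{equation}\label{rho}
\rho_n\le Le^{-\lambda nT}+Le^{-\beta(N-n-1)T/2}\quad\text{for }n<N,\qquad \sum_{n<N}\rho_n^{2\theta}\le C.
\end{equation}
The last constant depends neither on \(\alpha\) nor on \(S\).

\subsection{Proof of the main theorem}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
The agent replaces the forgotten past by a fixed path and acts as if this guess were correct. By Fubini's theorem, there is a path \(w\) such that the \(\GG\)-measurable variable \(\hat\xi=\Xi(U,w)\) satisfies
\[
\E[\omega(\dist(\xi,\hat\xi))]\le\E[\omega(R)].
\]
Let \(X\) and \(X'\) solve \eqref{pair} from lifts of \(\hat\xi\) and \(\xi\), chosen so that \(r_0=\dist(\xi,\hat\xi)\), with
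\[
\alpha_s=\hat a(X_s,\mu_s),\qquad \mu_s=\text{the law of }X'_s\text{ on }\T^d.
\]
This is a McKean-Vlasov system with Lipschitz coefficients, so it is well posed. The flow \(\mu\) is deterministic, and thus the projection of \(X\) on \(\T^d\) is adapted to \(U\) and the noise after the initial time. Hence \(\alpha\in\Adm_t\). Its state process is \(X'\), and
\[
\eta=0,\qquad |\eta'_s|\le C(|Z_s|\wedge1).
\]
If \(\En_\infty=0\), (H4) gives \(\Pi(t,\xi)=0\). Otherwise, take \(S\) and \(N\) as above.

We combine \eqref{step1}, in which \(H_n=0\), with Lemma \ref{lemPsi}(i)--(ii) and \eqref{smallo}. Since \(q\le2\), there is \(\delta_1\in(0,\delta]\) such that
\begin{equation}\label{super}
e^{-\beta T}\E_n[\Psi^+_{n+1}]+cr_n^2\le(1+C\rho_n^{2\theta})\Psi^+_n\qquad\text{on }\{r_n\le\delta_1\}.
\end{equation}
Let \(\tau=N\wedge\min\{n:r_n>\delta_1\}\). By \eqref{rho}, the products \(\pi_n=\prod_{j<n}(1+C\rho_j^{2\theta})\) are bounded uniformly for \(n\le N\). Multiply \eqref{super} by \(e^{-\beta nT}\pi_{n+1}^{-1}\ind_{\{n<\tau\}}\), take expectations and sum over \(n\). This gives
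\begin{equation}\label{stopped}
\E\bigg[e^{-\beta\tau T}\Psi^+_\tau+\sum_{n<\tau}e^{-\beta nT}r_n^2\bigg]\le C\,\E[\Psi^+_0]\le C\,\E[\omega(R)].
\end{equation}

The left-hand side controls \(\E\int_0^Se^{-\beta s}(|Z_s|^2\wedge1)\,ds\). Indeed, by \eqref{moments}, an interval \(I_n\) with \(n<\tau\) contributes at most \(Ce^{-\beta nT}r_n^2\) in conditional mean. The remaining interval \([\tau T,S]\) contributes at most \(Ce^{-\beta\tau T}\Psi^+_\tau\). If \(r_\tau>\delta_1\), this is because \(\Psi^+_\tau\ge c\). If \(r_\tau\le\delta_1\), it is because \(\tau=N\), \([NT,S]\subset I_N\) and \(r_N^2\le C\Psi^+_N\).

Therefore \(\En_S\le C\,\E[\omega(R)]\). By (H4) and \eqref{tail},
\[
\Pi(t,\xi)\le L\,\En_\infty\le C\,\E[\omega(R)].\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Fix any \(\alpha\in\Adm_t\), with state process \(X\) and laws \(\mu_s\). Add \(B'\) to the initial \(\sigma\)-algebra, and let \(X'\) solve \eqref{pair} from \(\xi'\), choosing lifts with \(r_0=R\). The control does not depend on the forgotten past, so \((X',\alpha)\) and \((X,\alpha)\) have the same law when the states are viewed on \(\T^d\). In particular,
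\begin{equation}\label{sumH}
\sum_{n\ge0}e^{-\beta nT}\E[H_n+H'_n]\le C\En_\infty.
\end{equation}

On \(\{r_n\le\delta\}\), Lemma \ref{lemPsi}(ii) and \eqref{step1} give
\[
e^{-\beta T}\E_n[\Psi^-_{n+1}]\ge\Psi^-_n+cr_n^q-Cr_n^2-C\omega(r_n)\big(r_n^{2\theta}+\rho_n^{2\theta}+H_n^\theta\big).
\]
By Young's inequality, \(\omega(r_n)H_n^\theta\le\omega(r_n)^{1/(1-\theta)}+H_n\). By \eqref{smallo}, there is \(C'\) such that
\[
C\omega(r)r^{2\theta}+C\omega(r)^{1/(1-\theta)}\le cr^q+C'r^2,\qquad 0\le r\le\delta.
\]
If \(\rho_n\le\delta\), we can now use \eqref{step2} and Lemma \ref{lemPsi}(i) to obtain
\begin{equation}\label{sub}
(1-C_1\rho_n^{2\theta})\Psi^-_n\le e^{-\beta T}\E_n[\Psi^-_{n+1}]+C(H_n+H'_n).
\end{equation}
This also holds on \(\{r_n>\delta\}\), where the left-hand side is zero.

By \eqref{rho}, there is an integer \(n_0\), independent of \(\alpha\) and \(S\), such that \(\rho_n\le\delta\) and \(C_1\rho_n^{2\theta}\le1/2\) for \(n_0\le n<N-n_0\). Over this range, the product of the factors \(1-C_1\rho_n^{2\theta}\) is bounded below by a positive constant. If \(N>2n_0\), we iterate \eqref{sub}, and use \eqref{sumH} and the boundedness of \(\Psi^-_{N-n_0}\). We obtain
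\begin{equation}\label{lowiter}
\E[\Psi^-_{n_0}]\le C\big(e^{-\beta S}+\En_\infty\big).
\end{equation}
If \(N\le2n_0\), the same inequality holds because \(e^{-\beta S}\ge c\).

When \(\En_\infty>0\), we apply \eqref{tail} in \eqref{lowiter}. When \(\En_\infty=0\), we let \(S\to+\infty\). In both cases, \(\E[\Psi^-_{n_0}]\le C\En_\infty\).

Finally, \eqref{moments} with \(p=\pm1\) gives a constant \(K\ge1\) such that
\[
\Prob\big(R/K\le r_{n_0}\le KR\,\big|\,\HH_0\big)\ge\tfrac12.
\]
With \(r_*=\delta/K\), it follows that \(\E[\Psi^-_{n_0}]\ge c\,\E[\omega(R)\ind_{\{R\le r_*\}}]\). By (H4),
\[
V(t,\xi)-J(t,\xi,\alpha)\ge L^{-1}\En_\infty\ge c\,\E\big[\omega(R)\ind_{\{R\le r_*\}}\big].
\]
Taking the infimum over \(\alpha\in\Adm_t\) completes the proof.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{corshort}]
Let \(\alpha^*\) be the control generated by \(\hat a\); it is optimal by (H4). Given \(\alpha\in\Adm\), let \(\tilde\alpha\) equal \(\alpha^*\) on \([0,h]\) and \(\alpha\) afterwards. Then
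\[
V(0,\xi_0)-J(0,\xi_0,\tilde\alpha)=e^{-\beta h}\big(J(h,X^*_h,\alpha^*)-J(h,X^*_h,\alpha)\big).
\]
For \(s\ge h\), the quantities \(\En_s\) of the two problems differ by the same factor \(e^{-\beta h}\). Hence \(\alpha^*\) is optimal from \((h,X^*_h)\), and \((H_{opt})\) holds there with unchanged constants.

For a continuous lift of \(X^*\), we have \(X^*_h-\xi_0=\sigma_*B_h+o(\sqrt h)\) in \(L^2\), where \(\sigma_*=\sigma(\xi_0,\Prob_{\xi_0},\hat a(\xi_0,\Prob_{\xi_0}))\). By (H2), for small \(h\),
\[
\E[R^2]\le Ch,\qquad \Prob\big(\sqrt h\le R\le2\sqrt h\big)\ge c.
\]
Since \(\omega(R)\le(1+R^2/h)\,\omega(\sqrt h)\), both sides of \eqref{mainest} are of order \(\omega(\sqrt h)\).
\end{proof}

\begin{proof}[Proof of Corollary \ref{corbits}]
Divide \(\T^d\) into \(\lfloor k^{1/d}\rfloor^d\) equal cubes. Sample \(\xi\) from \(\mu\), using \(U\) to select the cube and \(B_t\) to select the point in it. Then \(R\le Ck^{-1/d}\), which gives the upper bound.

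Conversely, let the conditional law of \(\xi\) take the values \(\nu_1,\dots,\nu_k\) with probabilities \(p_1,\dots,p_k\). Since \(p_j\nu_j\le\mu\),
\[
\Prob(R\le\epsilon)=\sum_j\int p_j\nu_j(\{y:\dist(x,y)\le\epsilon\})\,\nu_j(dx)\le Ck\epsilon^d.
\]
Partition \(\T^d\) into \(n_*\) sets of diameter at most \(r_*\). By the Cauchy-Schwarz inequality, \(\xi\) and \(\xi'\) lie in the same set with probability at least \(1/n_*\). For \(\epsilon=ck^{-1/d}\) with \(c\) small, we get \(\Prob(\epsilon<R\le r_*)\ge1/(2n_*)\). The lower bound follows from \eqref{mainest}.
\end{proof}

\section{Examples}\label{secex}

We begin with a sufficient condition for (H5), which is proved in Appendix \ref{app}.

\begin{lemma}\label{lemstab}
Assume (H1) and (H2). Let \(\hat a\) be Lipschitz, and let \(\bar\mu\) be invariant for \(\bar X\). Let \(\ell\) be a Lipschitz constant in \(\mu\) for the closed-loop coefficients \(\sigma_k(x,\mu,\hat a(x,\mu))\). There are \(\ell_0,\lambda_0,K>0\) such that, if \(\ell\le\ell_0\), every solution of \eqref{state} satisfies
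\[
W_1(\Prob_{X_s},\bar\mu)^2\le Ke^{-\lambda_0(s-t)}W_1(\Prob_\xi,\bar\mu)^2+K\int_t^se^{-\lambda_0(s-r)}\E|\alpha_r-\hat a(X_r,\Prob_{X_r})|^2\,dr.
\]
The constants depend only on the dimensions, the ellipticity constant, and the bounds and Lipschitz constants of \(b,\sigma,\hat a\).
\end{lemma}

This estimate implies (H5). When \(\Prob_\xi=\bar\mu\), it also gives
\begin{equation}\label{intW}
\int_t^{+\infty}e^{-\beta(s-t)}W_1(\Prob_{X_s},\bar\mu)^2\,ds\le K\lambda_0^{-1}\En_\infty(\alpha).
\end{equation}

\begin{example}[No interaction]
Assume \((H_{b,\sigma,f})\), with coefficients independent of \(\mu\). Suppose that \(u\in C^2(\T^d)\) and a feedback \(\bar a\) with Lipschitz derivative satisfy
\[
\beta u(x)-f(x,a)-b(x,a)\cdot\nabla u(x)-\tfrac12\operatorname{tr}\big(\sigma\sigma^T(x,a)\nabla^2u(x)\big)\asymp|a-\bar a(x)|^2
\]
on \(\T^d\times A\). In other words, \(u\) solves the classical Bellman equation, and its Hamiltonian has a nondegenerate maximum. It\^o's formula gives (H4) with \(\hat a=\bar a\). Lemma \ref{lemstab} applies with \(\ell=0\). Thus \((H_{opt})\) holds for all \((t,\xi)\), with the same constants. The diffusion coefficient may be controlled.
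\end{example}

\begin{example}[Pair interactions at a steady state]
Let \(m=d\), \(\sigma=I\), and
\[
b=b_1(x)+\int k(x,y)\,\mu(dy)+a,\qquad f=f_1(x)+\frac12\int w(x,y)\,\mu(dy)-\frac12|a|^2,
\]
with smooth data. Suppose that \(w=w_1+w_2\), where both kernels are symmetric and \(w_1\) is negative semidefinite. This sign condition is the monotonicity of Lasry and Lions \cite{LL}, and \(w_1\) may be of any size. Suppose that \(k\) and \(w_2\) are small in \(C^2\), depending on \(b_1,f_1,w_1,\beta\), and that \(A\) is a large ball. We show that there is a law \(\bar\mu\) such that \((H_{opt})\) holds, with the same constants, for all \(\xi\) of law \(\bar\mu\).

Given a continuous vector field \(p\) and \(\mu\in\PP\), let \(u\) be the classical solution of
\begin{equation}\label{stationary}
\beta u=\tfrac12\Delta u+b(x,\mu,0)\cdot\nabla u+\tfrac12|\nabla u|^2+f_1+\int\big[w(x,y)+k(y,x)\cdot p(y)\big]\mu(dy).
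\end{equation}
If \(\|k\|_{C^2}(1+\|p\|_\infty)+\|w_2\|_{C^2}\le1\), standard elliptic estimates give \(\|u\|_{C^2}\le\Lambda\), with \(\Lambda\) depending only on \(b_1,f_1,w_1,\beta\). Send \((p,\mu)\) to the pair formed by \(\nabla u\) and the invariant law of the diffusion with drift \(b(x,\mu,\nabla u(x))\). For small \(k\) and \(w_2\), this is a continuous compact map of \(\{\|p\|_\infty\le\Lambda\}\times\PP\) into itself. Schauder's theorem provides a fixed point \((\nabla u,\bar\mu)\), with \(u\) smooth. We take \(\hat a=\nabla u\), and (H5) follows from Lemma \ref{lemstab}.

By It\^o's formula,
\[
J(t,\xi,\alpha)=\E[u(\xi)]+\int_t^{+\infty}e^{-\beta(s-t)}\Phi(\Prob_{X_s})\,ds-\tfrac12\En_\infty(\alpha),
\]
where
\[
\Phi(\mu)=\int\Big[f(x,\mu,0)+\tfrac12\Delta u+b(x,\mu,0)\cdot\nabla u+\tfrac12|\nabla u|^2-\beta u\Big]\mu(dx).
\]
The functional \(\Phi\) is quadratic, and \eqref{stationary} says that its first variation vanishes at \(\bar\mu\). Hence
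\[
\Phi(\mu)-\Phi(\bar\mu)=\iint\big[\tfrac12w(x,y)+k(x,y)\cdot\nabla u(x)\big](\mu-\bar\mu)(dx)(\mu-\bar\mu)(dy).
\]
This lies between \(-CW_1(\mu,\bar\mu)^2\) and \(\vartheta W_1(\mu,\bar\mu)^2\), with \(\vartheta=C(\|k\|_{C^2}+\|w_2\|_{C^2})\). If \(\vartheta K/\lambda_0\le1/4\), then \eqref{intW} shows that the feedback is optimal and that (H4) holds.
\end{example}

In both examples, Theorem \ref{main} applies whenever \((H_{irr})\) holds. For \(d=1\), this only requires a non-constant feedback. The next example shows that all three regimes occur.

\begin{example}[Maintaining a prescribed drift]\label{extrack}
Let \(d=m=1\) and \(\sigma=1\). Take \(b_0(x,\mu)\) satisfying (H1) and a smooth function \(\chi(x)\), and put
\[
b=b_0(x,\mu)+a,\qquad f=-\tfrac12\big(b_0(x,\mu)+a-\chi(x)\big)^2.
\]
Let \(A\) be a compact interval containing the range of \(\hat a=\chi-b_0\). Then \(V\equiv0\) and \(V-J=\frac12\En_\infty\). The closed-loop drift is \(\chi\), so Lemma \ref{lemstab} applies with \(\ell=0\). Thus \((H_{opt})\) holds for every initial condition, whatever the strength of the interaction. By the Feynman-Kac formula, \(g(p)\) is the principal eigenvalue on \(\T\) of
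\[
\tfrac12\partial_{xx}+\chi(x)\partial_x+p\,\partial_xb_0(x,\bar\mu).
\]

\textbf{1)} Take \(b_0=\sin(2\pi x)\) and \(\chi=0\). The optimal state is a Brownian motion, and
\[
g(p)=\max_{\|\psi\|_{L^2}=1}\int_0^1\Big(2\pi p\cos(2\pi x)\,\psi^2-\tfrac12(\psi')^2\Big)dx.
\]
For \(p>0\), the function \(\psi=1\) gives the value zero and is not an eigenfunction, so \(g(p)>0\). By convexity, \(g\) is an increasing bijection of \([0,+\infty)\). As \(\beta\) varies, \(\kappa\) takes every positive value. In particular, every exponent in \((0,1)\) occurs in Corollary \ref{corshort}.

\textbf{2)} Take the repulsive Kuramoto interaction \(b_0=\varrho\int\sin(2\pi(x-y))\,\mu(dy)\), with \(\varrho\ge0\), and \(\chi=-\sin(2\pi x)\). The density of \(\bar\mu\) is proportional to \(e^{\cos(2\pi x)/\pi}\), so \(z:=\int\cos(2\pi x)\,\bar\mu(dx)>0\). We have \(b_0(x,\bar\mu)=\varrho z\sin(2\pi x)\), and \(\bar a\) is not constant. By Jensen's inequality,
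\[
g(p)\ge p\int\partial_xb_0(x,\bar\mu)\,\bar\mu(dx)=2\pi\varrho z^2p.
\]
For \(\varrho=0\), the price in Corollary \ref{corshort} is of order \(h\). For \(\varrho>\beta/(4\pi z^2)\), it is of order \(h^{\kappa/2}\), with \(\kappa\le\beta/(2\pi\varrho z^2)<2\). Here the interaction alone produces the transition, while \(V\) and the optimal state process do not depend on \(\varrho\).
\end{example}

\begin{remark}
In \cite[Section 5.3]{Ruda}, the gain is shown to be Lipschitz in the initial condition, uniformly in the control, when \(\beta\) is large. Such an estimate implies \(\Pi(h,X^*_h)=O(\sqrt h)\). Under our assumptions it must therefore fail when \(\beta<g(1)\), even if \(V\) itself is constant.\qed
\end{remark}

\begin{remark}
Condition (H7) cannot simply be omitted from Theorem \ref{main}. Take the product of two systems from Example \ref{extrack}, with exponents \(\kappa_2<\kappa_1<2\). Then \(\kappa=\kappa_2\), but an uncertainty \(\epsilon\) in the first coordinate alone costs \(O(\epsilon^{\kappa_1})\).

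The indicator in \eqref{mainest} is also needed. If the data do not depend on the law and have period \(1/2\), forgetting whether the state is \(x\) or \(x+1/2\) costs nothing.

Finally, our results identify orders of magnitude only. We do not prove that \(\Pi(h,X^*_h)/\omega(\sqrt h)\) has a limit, and we claim no uniformity in \(\beta\).\qed
\end{remark}

\appendix
\section{Technical results}\label{app}

We use two classical facts about the uniformly elliptic diffusion \(\bar X\), whose coefficients are Lipschitz. Its transition density at time one is bounded below on \(\T^d\times\T^d\), by the Gaussian bounds of \cite{Aronson}. Moreover, for bounded Borel \(\psi\) and \(0<\epsilon\le1\),
\begin{equation}\label{BEL}
|\E_x\psi(\bar X_\epsilon)-\E_y\psi(\bar X_\epsilon)|\le C\epsilon^{-1/2}\|\psi\|_\infty\,\dist(x,y).
\end{equation}
This follows from the Bismut-Elworthy-Li formula \cite{EL} after mollifying the coefficients.

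\begin{proof}[Proof of Proposition \ref{propeigen}]
Put \(N_s(x,v)=\E_x|Y_sv|^p\) and \(n_s=\sup_x\E_x\|Y_s\|^p\), and let \(\mathcal K=\T^d\times\{|v|\le1\}\). The Markov property gives \(P_uN_s=N_{s+u}\), and submultiplicativity gives \(n_s\ge e^{g(p)s}\). Since \(\|Y\|^p\le C\sum_i|Ye_i|^p\) for the canonical basis \((e_i)\), we have \(\sup_{\mathcal K}N_s\asymp n_s\).

By \eqref{moments} with a negative exponent and Jensen's inequality, \(N_{s-\epsilon}\le CN_s\) for \(0\le\epsilon\le1\le s\). Hence \(n_{s-\epsilon}\le Cn_s\).

We first show that \(N_s/n_s\) is H\"older continuous on \(\mathcal K\), uniformly in \(s\ge1\). Elementary inequalities for \(p\)-th powers give
\begin{equation}\label{holderv}
|N_s(x,v)-N_s(x,w)|\le Cn_s(1+|v|+|w|)\,|v-w|^{p\wedge1}.
\end{equation}
Since \(\E_x\|Y_\epsilon-I\|^2\le C\epsilon\), it follows for \(|v|\le1\) that
\[
N_s(x,v)=\E_xN_{s-\epsilon}(\bar X_\epsilon,Y_\epsilon v)=\E_xN_{s-\epsilon}(\bar X_\epsilon,v)+O\big(n_s\epsilon^{(p\wedge1)/2}\big).
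\]
Apply \eqref{BEL} with \(\epsilon=\dist(x,y)\wedge1\). Together with \eqref{holderv}, this yields, on \(\mathcal K\),
\[
|N_s(x,v)-N_s(y,w)|\le Cn_s\big(\dist(x,y)+|v-w|\big)^{(p\wedge1)/2}.
\]
Since \(N_s\ge0\) and \(\sup_{\mathcal K}N_s\ge cn_s\), we also obtain \(\int_{\mathcal K}N_s\,dx\,dv\ge cn_s\).

For \(\zeta>g(p)\), define
\[
\Gamma_\zeta=\int_1^{+\infty}e^{-\zeta s}n_s\,ds,\qquad \phi^\zeta=\Gamma_\zeta^{-1}\int_1^{+\infty}e^{-\zeta s}N_s\,ds.
\]
The number \(\Gamma_\zeta\) is finite and tends to infinity as \(\zeta\downarrow g(p)\). The functions \(\phi^\zeta\) are uniformly bounded and uniformly H\"older on \(\mathcal K\), and their integrals over \(\mathcal K\) are bounded below. By the Arzel\`a-Ascoli theorem and homogeneity, they converge locally uniformly along a subsequence to a function \(\phi_p\ge0\). It is not identically zero, and it has the stated homogeneity and regularity. Since \(0\le\phi^\zeta\le|v|^p\), we may pass to the limit in
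\[
P_u\phi^\zeta=e^{\zeta u}\bigg(\phi^\zeta-\Gamma_\zeta^{-1}\int_1^{1+u}e^{-\zeta s}N_s\,ds\bigg).
\]
This gives \(P_u\phi_p=e^{g(p)u}\phi_p\).

It remains to prove positivity. The function \(\phi_p\) inherits from \(N_s\) the relations
\[
\phi_p(x,\tau v)=|\tau|^p\phi_p(x,v),\qquad \phi_p(x,v+w)\le4\phi_p(x,v)+4\phi_p(x,w).
\]
Its zero set is thus a closed field of subspaces, which is invariant by the eigenvalue equation. By Lemma \ref{lemfield}, \(\phi_p(x,v)>0\) for \(v\ne0\). Compactness and homogeneity then give \(\phi_p\asymp|v|^p\).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemstab}]
Let \((Q_s)\) be the semigroup of \(\bar X\), and let \(\psi\) be \(1\)-Lipschitz. The lower bound on the transition density makes the oscillation of \(Q_s\psi\) decay exponentially. By \eqref{BEL}, so does its Lipschitz constant. Hence there is \(T_0\) such that, for all \(\nu\in\PP\),
\[
W_1(\nu Q_{T_0},\bar\mu)\le\tfrac14W_1(\nu,\bar\mu).
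\]
The Lipschitz property of the coefficients also gives \(W_1(\nu Q_s,\bar\mu)\le CW_1(\nu,\bar\mu)\) for \(s\le T_0\).

Write \(\mu_s=\Prob_{X_s}\) and \(w_s=W_1(\mu_s,\bar\mu)\). Fix \(t\le r\le s\le r+T_0\), and put
\[
\epsilon^2=\E\int_r^s|\alpha_u-\hat a(X_u,\mu_u)|^2\,du.
\]
Compare \(X\) with the solution of the first equation in \eqref{tangent} started from \(X_r\) at time \(r\). Gronwall's lemma gives
\[
W_1(\mu_u,\mu_rQ_{u-r})\le C\Big(\ell\sup_{[r,s]}w+\epsilon\Big),\qquad u\in[r,s].
\]
For small \(\ell\), we deduce first that \(\sup_{[r,s]}w\le C(w_r+\epsilon)\). Taking \(s=r+T_0\) and decreasing \(\ell_0\) if necessary, we then get \(w_{r+T_0}\le\frac12w_r+C\epsilon\). Thus
\[
w_{r+T_0}^2\le\tfrac12w_r^2+C\epsilon^2.
\]
We iterate this inequality over consecutive intervals of length \(T_0\), and use the bound on the supremum for the last, incomplete interval. This proves the claim with \(\lambda_0=(\log2)/T_0\).
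\end{proof}

\end{document}
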